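\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sS}{\mathscr{S}}

\title{A Short Proof that Perturbed Riemannian Stochastic\\
Recursive Gradient Escapes Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Han and Gao that
perturbed Riemannian stochastic recursive gradient visits an
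$(\epsilon,\delta)$-second-order critical point of a finite sum, with high
probability, within
$\tO\big(\frac{\sqrt n}{\epsilon^2}+\frac{\sqrt n}{\delta^4}+\frac{n}{\delta^3}\big)$
stochastic gradient queries. The idea is to use the descent inequality twice.
Applied to the objective, it bounds the total movement of the algorithm. Applied
to the rescaled difference of two coupled runs, it shows that saddle points are
escaped. The second application needs only second moments, and replaces the
high-probability induction at the centre of earlier proofs. With the tolerance
halved and the epoch length capped, the same argument gives the online complexity
$\tO\big(\frac1{\epsilon^3}+\frac1{\delta^3\epsilon^2}+\frac1{\delta^4\epsilon}\big)$.
\end{abstract}

\section{Introduction}

Let $\M$ be a $d$-dimensional Riemannian manifold. We study the non-convex problem
\begin{equation}\label{problem}
\min_{x\in\M}F(x):=\E_i[f_i(x)].
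\end{equation}
In the \emph{finite-sum} setting $i$ is uniform on $\{1,\dots,n\}$. In the
\emph{online} setting it has an arbitrary law from which we can sample. Since a
small gradient does not rule out a saddle point, the goal is a point at which the
Hessian is also nearly positive semi-definite.

\citet{Jin17} showed that gradient descent finds such points quickly if it is
occasionally perturbed. \citet{Li19} obtained the analogous result for the
stochastic recursive gradient of \citet{Nguyen17} and \citet{Fang18}.
\citet{HG20} carried it over to manifolds, using the tangent space steps of
\citet{CB19}. Their algorithm is called \textsf{PRSRG}.

The difficult step for both \citet{Li19} and \citet{HG20} is to show that two
coupled runs separate exponentially fast. The separation and the estimation error
feed into each other, and are bounded by a simultaneous induction. Each step of
the induction uses the Bernstein and Azuma--Hoeffding inequalities, a splitting of
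the spectrum of the Hessian, and a harmonic sum. This paper removes that step. Its
contributions are as follows.
\begin{itemize}
\item We observe that the separation, divided by its predicted growth, performs
inexact gradient descent on a \emph{convex quadratic, starting at a minimizer}.
The descent inequality then says that it hardly moves. This gives escape with
constant probability.
\item We obtain the high-probability guarantee from one moment bound for the whole
run. The finite-sum proof has no union bound over iterations or epochs, and the
only martingale theorem we quote is Doob's maximal inequality.
\end{itemize}

\section{Other related work}

Several ingredients below are borrowed. Coupling two runs along the direction of
most negative curvature is due to \citet{Jin17}. Coupling by reflection, and
settling for a constant probability of escape, appear in \citet{Jin19}.
\citet{Dan18} also measure escape in expectation. The principle that iterates
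either improve or stay localized is from \citet{Jin18}. The random stopping rule,
and the use of Lipschitz Hessians to bound the noise in the difference of two runs,
come from \citet{Ge19} and \citet{Li19}; see \citet{LL22} for the journal version
of the latter. The two moment inequalities in Appendix~\ref{app:conc} are classical
\citep{BDG72,Bur73,Gar73}. What we have not found in earlier work is the use of the
descent inequality on the rescaled separation, and the accounting of the entire run
by a single moment. Table~\ref{tab} compares the proofs.

Other papers analyse different algorithms. \citet{Sun19} perturb gradient descent
directly on the manifold, and \citet{CZG21} design faster perturbed methods in
Euclidean space. \citet{ZL21} and \citet{Zhou26} search explicitly for negative
curvature, the latter with Hessian-vector products. A general high-probability
treatment of recursive estimators is given by \citet{Luo26}.

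\begin{table}[t]
\centering\small
\caption{Ingredients of the two finite-sum proofs}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.9cm}|p{6cm}|p{5.2cm}}
\hline
 & \citet{HG20}, after \citet{Li19} & This paper\\ \hline
Estimation error & Bernstein, Azuma--Hoeffding, union bounds & one martingale for the whole run\\
Coupled runs & simultaneous induction, spectral splitting, harmonic sum & the descent inequality\\
Perturbation & volume of the stuck region & reflection\\
Counting & five kinds of epoch & two kinds of call\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

A retraction is a smooth family of maps $R_x:T_x\M\to\M$ with $R_x(0)=x$ and
$\mathrm DR_x(0)=I$. The pullbacks $\hat f_{i,x}=f_i\circ R_x$ and
$\hat F_x=F\circ R_x$ are functions on the Euclidean space $T_x\M$. The functions
$f_i$ and $F$ are $C^2$, and sampled derivatives are unbiased:
$\E_i\nabla\hat f_{i,x}=\nabla\hat F_x$ and
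$\E_i\nabla^2\hat f_{i,x}=\nabla^2\hat F_x$.

\textbf{Notation.} $\Ball_x(s)$ is the closed ball of radius $s$ about the origin of
$T_x\M$. A batch used as a subscript denotes the average over that batch. For a real
random variable, $|X|_q=(\E|X|^q)^{1/q}$. We write $X\lesssim Y$ if $X\le CY$ for an
absolute constant $C$. The symbol $\tO$ hides only absolute constants and powers of
the logarithmic factor $\chi$ of Section~\ref{sec:main}.

\subsection{Assumptions}

We work under the assumptions of \citet{HG20}, with a fixed radius $0<D<\infty$.

\begin{assumption}[Lower bound]\label{a1}
$F\ge F^*$ on $\M$. We put $\Delta=F(x_0)-F^*$.
\end{assumption}

\begin{assumption}[Lipschitz pullbacks]\label{a2}
For all $i$, $x$ and $u\in\Ball_x(D)$,
\[
\|\nabla\hat f_{i,x}(u)-\nabla\hat f_{i,x}(0)\|\le\ell\|u\|,\qquad
\|\nabla^2\hat f_{i,x}(u)-\nabla^2\hat f_{i,x}(0)\|\le\rho\|u\|.
\]
\end{assumption}

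\begin{assumption}[Second-order retraction]\label{a3}
Every curve $t\mapsto R_x(tu)$ has zero acceleration at $t=0$.
\end{assumption}

\begin{assumption}[Differentiated retraction]\label{a4}
There is $c_0\le1/(2D)$ such that, for all $x$ and $u\in\Ball_x(D)$, some linear
isometry $P_u:T_x\M\to T_{R_x(u)}\M$ satisfies $\|\mathrm DR_x(u)-P_u\|\le c_0\|u\|$.
\end{assumption}

Assumption~\ref{a4} is written in the form in which Han and Gao use it, through
their Lemma~3. From now on $L$ is any number with $L\ge\ell+\rho D$. The geometry
enters only through the next lemma, proved in Appendix~\ref{app:reg}.

\begin{lemma}[Regularity]\label{lem:reg}
On $\Ball_x(D)$, the Hessians of $\hat f_{i,x}$ and $\hat F_x$ have norm at most $L$,
and $\|\grad F(R_x(u))\|\le2\|\nabla\hat F_x(u)\|$. Moreover
$\nabla\hat F_x(0)=\grad F(x)$ and $\nabla^2\hat F_x(0)=\Hess F(x)$.
\end{lemma}

The last assumption is used only in the online setting.

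\begin{assumption}[Bounded noise]\label{a5}
$\|\nabla\hat f_{i,x}(u)-\nabla\hat F_x(u)\|\le\sigma$ for all $i$, $x$ and
$u\in\Ball_x(D)$.
\end{assumption}

\begin{definition}
A point $x$ is \emph{$(\epsilon,\delta)$-second-order critical} if
$\|\grad F(x)\|\le\epsilon$ and $\lambda_{\min}(\Hess F(x))\ge-\delta$.
\end{definition}

\section{Algorithm}

Algorithm~\ref{alg} is \textsf{PRSRG} with its tangent space subroutine written in
line. Han and Gao stop an unperturbed epoch after step $j$ with probability
$1/(m-j+1)$; we equivalently draw its uniform length in advance. Every batch is
drawn afresh. A mini-batch $\mathcal I$ consists of $b$ independent samples. A large
batch $\mathcal B$ is $\{1,\dots,n\}$ in the finite-sum setting, and consists of $B$
independent samples in the online setting.

\begin{algorithm}[ht]
\caption{\textsf{PRSRG} with tolerance $\epsilon_0$ \citep{HG20}}\label{alg}
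\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Put $x=x_k$ and test whether $\|\grad f_{\mathcal B}(x)\|\le\epsilon_0$.
\STATE If so (\emph{perturbed call}), draw $u_0$ uniformly from $\Ball_x(r)$ and put $K=\sT$.
\STATE If not (\emph{plain call}), put $u_0=0$ and draw $K$ uniformly from $\{1,\dots,m\}$.
\FOR{$t=0,\dots,K-1$}
\STATE If $m$ divides $t$ (a \emph{refresh}), put $v_t=\nabla\hat f_{\mathcal B,x}(u_t)$.
\STATE Otherwise put $v_t=v_{t-1}+\nabla\hat f_{\mathcal I,x}(u_t)-\nabla\hat f_{\mathcal I,x}(u_{t-1})$.
\STATE Put $u_{t+1}=u_t-\eta_tv_t$, with the largest $\eta_t\le\eta$ for which $\|u_{t+1}\|\le D$.
\STATE If $\|u_{t+1}\|=D$, leave the inner loop.
\ENDFOR
\STATE Put $x_{k+1}=R_x(u)$, where $u$ is the last inner iterate.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $e_t=v_t-\nabla\hat F_x(u_t)$ be the estimation error. In the finite-sum setting
it vanishes at each refresh. At any other step,
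\begin{equation}\label{incr}
e_t-e_{t-1}=\frac1b\sum_{i\in\mathcal I}\big(\psi_i-\E_j\psi_j\big),\qquad
\psi_i=\nabla\hat f_{i,x}(u_t)-\nabla\hat f_{i,x}(u_{t-1}).
\end{equation}

\section{Main results}\label{sec:main}

Fix $\epsilon>0$, $0<\delta\le\ell$ and a failure probability $\zeta\in(0,1)$. We
take $\rho\ge\delta/D$, enlarging $\rho$ if necessary; this at most doubles
$\ell+\rho D$. For a sufficiently large absolute constant $C_0$, let
\begin{equation}\label{chi}
\chi\ge C_0\log\Big(\frac{2dL}{\zeta\delta}\Big(1+\frac{\rho\epsilon}{\delta^2}\Big)\Big),
\end{equation}
and set
\begin{equation}\label{par}
\eta=\frac1{\chi^2L},\qquad
\sT=\Big\lceil\frac{\chi}{\eta\delta}\Big\rceil,\qquad
\sF=\frac{\delta^3}{\chi^5\rho^2},\qquad
r=\min\Big\{\frac{\sF}{\chi^2\epsilon},\sqrt{\frac{\sF}{\chi^2L}}\Big\}.
\end{equation}
Smaller step sizes are covered by choosing a larger $L$. The constants in $\lesssim$
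never depend on $C_0$. Since $\chi\ge C_0\log2$, an inequality $X\lesssim Y+X/\chi$
with $0\le X<\infty$ therefore implies $X\lesssim Y$.

\begin{theorem}[Finite-sum complexity]\label{thm:fs}
Let Assumptions~\ref{a1}--\ref{a4} hold. Take the parameters \eqref{par},
$m=b=\lceil\sqrt n\rceil$, $B=n$ and $\epsilon_0=\epsilon$, and suppose that
$\epsilon\le4D/(\eta m)$. With probability at least $1-\zeta$, \textsf{PRSRG}
reaches an $(\epsilon,\delta)$-second-order critical point $x_k$ within
\[
\tO\Big(n+\frac{\Delta L\sqrt n}{\epsilon^2}
+\frac{\Delta L\rho^2\sqrt n}{\delta^4}+\frac{\Delta\rho^2n}{\delta^3}\Big)
\]
stochastic gradient queries.
\end{theorem}

This is Theorem~1 of \citet{HG20}. Our condition on $\epsilon$ follows from theirs,
which their Lemma~11 spells out as $\epsilon\le\frac Dm\sqrt{8c_1L/\eta}$ with
$\eta\le1/(2c_1L)$. We display three dependences that their notation suppresses.
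\begin{itemize}
\item They write $\sT=\tO(1/\delta)$ and have no $L$ in the $\delta^{-4}$ term.
Their Lemma~12, however, sets $\sT=2\log_\alpha(\cdot)/\delta$ with a base satisfying
$\log_\alpha(1+\eta\gamma)>\gamma$, where $\gamma\ge\delta$. This forces
$\log\alpha<\eta$, so their $\sT$ also contains the factor $1/\eta$. The factor $L$
is explicit in \citet[Theorem~2]{Li19}.
\item Their number of perturbed calls carries a factor $c_2^2\rho^2$ with
$c_2\ge2\delta/(\rho D)$. This amounts to our convention $\rho\ge\delta/D$.
\item The term $n$ pays for the first full gradient. The last term dominates it as
soon as $\delta^3\le\Delta\rho^2$.
\end{itemize}

\begin{theorem}[Online complexity]\label{thm:on}
Let Assumptions~\ref{a1}--\ref{a5} hold with $\sigma\ge\epsilon$, and let $\chi$ also
satisfy $\chi\ge C_0\log(2+\Delta L/\epsilon^2)$. Take the parameters \eqref{par} and
\[
m=b=\Big\lceil\min\Big\{\frac\sigma\epsilon,\frac{\delta^3}{\eta\rho^2\epsilon^2}\Big\}\Big\rceil,
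\qquad B=\Big\lceil\frac{\chi^{10}\sigma^2}{\epsilon^2}\Big\rceil,
\qquad\epsilon_0=\frac\epsilon2,
\]
and suppose that $\epsilon\le\min\{\delta^2/\rho,\,4D/(\eta m)\}$. With probability
at least $1-\zeta$, \textsf{PRSRG} reaches an $(\epsilon,\delta)$-second-order
critical point $x_k$ within
\[
\tO\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\Delta L\sigma}{\epsilon^3}
+\frac{\Delta\rho^2\sigma^2}{\delta^3\epsilon^2}
+\frac{\Delta L\rho^2\sigma}{\delta^4\epsilon}\Big)
\]
stochastic gradient queries.
\end{theorem}

Read in the same way, this is the complexity in Theorem~2 of \citet{HG20}. Two
parameter choices differ from theirs. The tolerance is halved, because a sampled
gradient of norm at most $\epsilon$ does not certify a true gradient of norm at most
$\epsilon$. Also, $m$ is capped, while still satisfying $m=b=\tO(\sigma/\epsilon)$.
The reason is that the descent bound lets a plain online call raise $F$ by about
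$\eta m\sigma^2/B$. Their Lemma~17 records this increase, but their count of epochs
omits it. The cap makes it small compared with $\sF$. We make no claim about longer
epochs.

\section{High-level proof ideas}

\subsection{Finite-sum setting}

We measure the progress of a call by its \emph{energy}
\[
W=\sum_t\eta_t\big(\|v_t\|^2+\|\nabla\hat F_x(u_t)\|^2\big),
\]
where the sum is over the steps taken. Energy is never negative, so an unsuccessful
call needs no separate treatment. By its definition and Cauchy--Schwarz,
\begin{equation}\label{loc}
\sum_j\|u_{j+1}-u_j\|^2\le\eta W,\qquad \|u_t-u_0\|^2\le\eta tW.
\end{equation}
The upper bound on energy is the usual descent inequality.

\begin{lemma}[Descent]\label{lem:desc}
Let $g$ have an $L'$-Lipschitz gradient on a convex set containing
$u_0,\dots,u_\tau$, where $u_{t+1}=u_t-\eta_tv_t$, the vectors $v_t$ are arbitrary,
and $0<\eta_t\le1/(2L')$. Then
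\[
\sum_{t<\tau}\eta_t\big(\|v_t\|^2+\|\nabla g(u_t)\|^2\big)
\le4\big(g(u_0)-g(u_\tau)\big)+2\sum_{t<\tau}\eta_t\|v_t-\nabla g(u_t)\|^2.
\]
\end{lemma}

Over the whole run, the error term is a small fraction of the energy in the norm
$|\cdot|_\chi$, so the total energy is of order $\Delta$. It remains to show that
calls spend energy with constant probability.

\medskip\noindent\textbf{Large gradient phase.}
A uniformly chosen iterate with a large gradient is likely to be preceded by many
others.

\begin{lemma}[Plain call]\label{lem:plain}
Let $0<a\le4D/(\eta m)$ and $\|\grad F(x)\|>a$. In either setting, with probability at
least $1/2$, a plain call at $x$ has $W\ge\eta ma^2/16$ or returns a point $x^+$ with
$\|\grad F(x^+)\|\le a$.
\end{lemma}

\noindent\textbf{Around saddle point phase.}
Let $-\gamma$ be the least eigenvalue of $H=\Hess F(x)$. Start two runs whose
difference $w_0$ is a corresponding eigenvector. The rescaled difference
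$y_t=(1+\eta\gamma)^{-t}w_t$ performs inexact gradient descent on
$g(y)=\frac12\langle y,(H+\gamma I)y\rangle$, and $y_0$ minimizes $g$. By
Lemma~\ref{lem:desc}, the squared steps of $y_t$ are bounded by the squared errors.
These errors are in turn bounded by a small multiple of the squared steps, plus a
small remainder. So $y_t$ stays close to $y_0$, which means that $w_t$ grows
exponentially until one of the runs moves away.

\begin{lemma}[Perturbed call]\label{lem:esc}
In the setting of Theorem~\ref{thm:fs}, let $\lambda_{\min}(\Hess F(x))\le-\delta$.
With probability at least $1/4$, a perturbed call at $x$ has $W\ge\sF/8$.
\end{lemma}

\subsection{Online setting}

Refreshes now add an error of size $\sigma/\sqrt B$, which the energy absorbs. For
the coupled runs, the refresh error must be small relative to their separation. This
holds because bounded gradient noise and Lipschitz Hessians together bound the noise
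in the Hessian. Appendix~\ref{app:on} gives the details.

\section{Conclusion}

The second-order guarantee for \textsf{PRSRG} follows from the two estimates behind
its first-order guarantee: the descent inequality and a bound on the accumulated
estimation error. Each is applied once to the run itself and once to the difference
of two runs. We have not tried to optimize the powers of $\chi$.

\appendix

\section{Useful concentration bound}\label{app:conc}

We use Markov's inequality in the form $\Pr\{X>3|X|_\chi\}\le e^{-\chi}$. We also use
Doob's inequality: $|\max_{j\le N}X_j|_p\le\frac p{p-1}|X_N|_p$ for a non-negative
submartingale and $p>1$. In this appendix $q\ge1$, sums are finite and random
variables are bounded. We include the standard proofs of the following two facts.

\begin{lemma}[Moment inequalities]\label{lem:mom}
\emph{(a)} Martingale differences $Z_j$ in a Euclidean space satisfy
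$\big|\,\|\sum_jZ_j\|^2\big|_q\le6q^2\big|\sum_j\|Z_j\|^2\big|_q$.

\emph{(b)} For $Y_k\ge0$ and any filtration $(\mathcal F_k)$, we have
$\big|\sum_k\E[Y_k\mid\mathcal F_k]\big|_q\le q\big|\sum_kY_k\big|_q$.
\end{lemma}

\begin{proof}
(a) For $q=1$ this is orthogonality. Let $p=2q>2$, let $M$ be the norm of the full
sum, and let $M^*$ be the largest norm of a partial sum. The Hessian of $\|z\|^p$ has
norm at most $p^2\|z\|^{p-2}$. Expand $\|\cdot\|^p$ to second order along each
increment. The linear terms have mean zero, so H\"older's inequality gives
\[
|M|_p^p\le\frac{p^2}2\E\Big[(M^*)^{p-2}\sum_j\|Z_j\|^2\Big]
\le2q^2|M^*|_p^{p-2}\Big|\sum_j\|Z_j\|^2\Big|_q .
\]
By Doob's inequality, $|M^*|_p^{p-2}\le3|M|_p^{p-2}$. Divide by $|M|_p^{p-2}$.

(b) Let $A_k=\sum_{j\le k}\E[Y_j\mid\mathcal F_j]$, with final value $A$. By convexity,
$A^q\le q\sum_kA_k^{q-1}\E[Y_k\mid\mathcal F_k]$. Since $A_k$ is
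$\mathcal F_k$-measurable and at most $A$, we get
$\E A^q\le q\E[A^{q-1}\sum_kY_k]\le q|A|_q^{q-1}|\sum_kY_k|_q$.
\end{proof}

\begin{lemma}[Accumulated error]\label{lem:err}
Split a range of times into fixed intervals of length at most $\bar m$. Let $z_{j,l}$,
$1\le l\le b_j$, be martingale differences in lexicographic order, with
$\|z_{j,l}\|\le c_j$ for random numbers $c_j$. Let $\bar e_t$ be the sum of
$b_j^{-1}\sum_lz_{j,l}$ over the times $j\le t$ in the interval containing $t$. Then,
for $\lambda\ge1$,
\[
\Big|\sum_t\lambda^{-2t}\|\bar e_t\|^2\Big|_q
\le6q^2\Big|\sum_j\frac{\bar m}{b_j}\lambda^{-2j}c_j^2\Big|_q .
\]
\end{lemma}

\begin{proof}
The stacked vector $(\lambda^{-t}\bar e_t)_t$ equals $\sum_{j,l}Z_{j,l}$, where the
$t$-th entry of $Z_{j,l}$ is $\lambda^{-t}z_{j,l}/b_j$ if $t\ge j$ lies in the interval
of $j$, and is zero otherwise. The $Z_{j,l}$ are martingale differences with
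$\|Z_{j,l}\|^2\le\bar m\lambda^{-2j}c_j^2/b_j^2$. Apply Lemma~\ref{lem:mom}(a).
\end{proof}

When a run stops at a stopping time, we put $z_{j,l}=0$ and $c_j=0$ at the steps not
taken. The lemma then bounds the sum over the steps taken, because the remaining terms
on its left side are non-negative.

\section{Regularity conditions on Riemannian manifold}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Assumption~\ref{a2} gives $\|\nabla^2\hat f_{i,x}(0)\|\le\ell$, and then
$\|\nabla^2\hat f_{i,x}(u)\|\le\ell+\rho D\le L$. Averaging gives the same for
$\hat F_x$. By the chain rule, $\nabla\hat F_x(u)=\mathrm DR_x(u)^*\grad F(R_x(u))$.
This yields both claims on gradients, since $\mathrm DR_x(0)=I$ and
$\mathrm DR_x(u)^*$ is within $1/2$ of an isometry. Finally, by Assumption~\ref{a3},
the second derivative of $F(R_x(tu))$ at $t=0$ is $\langle u,\Hess F(x)u\rangle$.
\end{proof}

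\section{Proof for finite-sum setting}

\subsection{Proof for main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:fs}]
Let $\kappa\le\infty$ be the first $k$ for which $x_k$ is
$(\epsilon,\delta)$-second-order critical. Fix an integer $N$ and consider only the
calls $k<\min\{\kappa,N\}$. Let $N_1$ of them be plain and $N_2$ perturbed. Write
$W_k$ for their energies, $U=\sum_kW_k$, and $X=\eta\sum\|e_t\|^2$, where the last sum
is over all their steps. Put $\sG=\eta m\epsilon^2$.

\emph{Upper bound on the energy.}
A perturbation raises the pullback by at most $\epsilon r+Lr^2/2\le2\sF/\chi^2$. Apply
Lemma~\ref{lem:desc} to $\hat F_{x_k}$ and sum over $k$. The function values
telescope, so
\begin{equation}\label{budget}
U\le4\Delta+8\sF N_2/\chi^2+2X.
\end{equation}
The summands in \eqref{incr} have norm at most $c_t=2L\|u_t-u_{t-1}\|\le4LD$. In
particular $X$, and hence $U$, is bounded for fixed $N$. Identify each $T_{x_k}\M$
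with $\mathbb R^d$ by a measurably chosen orthonormal basis, and allot
$\lceil\sT/m\rceil$ intervals of length $m$ to each call. Apply Lemma~\ref{lem:err} to
the whole run, with $\lambda=1$ and $q=\chi$. Since $m=b$, and
$\sum c_t^2\le4L^2\eta U$ by \eqref{loc},
\begin{equation}\label{noise}
|X|_\chi\lesssim\chi^2\eta^2L^2|U|_\chi=\chi^{-2}|U|_\chi .
\end{equation}

\emph{Counting the calls.}
Let $\mathcal F_k$ be the history up to and including the test at $x_k$. Before time
$\kappa$, Lemma~\ref{lem:esc} applies to every perturbed call, and
Lemma~\ref{lem:plain} applies with $a=\epsilon$ to every plain call. They give,
respectively,
\[
\E[W_k\mid\mathcal F_k]\ge\sF/32,\qquad
\E[16W_k/\sG+J_k\mid\mathcal F_k]\ge1/2,
\]
where $J_k$ is the indicator of $\|\grad F(x_{k+1})\|\le a$. If $J_k=1$, then call $k$
is the last one considered or the next call is perturbed. Hence $\sum_kJ_k\le N_2+1$,
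and Lemma~\ref{lem:mom}(b) yields
\begin{equation}\label{count}
|N_2|_\chi\lesssim\chi|U|_\chi/\sF,\qquad
|N_1|_\chi\lesssim\chi\big(|U|_\chi/\sG+|N_2|_\chi+1\big).
\end{equation}

\emph{Combining the bounds.}
Substituting \eqref{noise} and \eqref{count} into \eqref{budget} gives
$|U|_\chi\lesssim\Delta+|U|_\chi/\chi$. Thus $|U|_\chi\lesssim\Delta$. A plain call
uses $\lesssim n$ queries and a perturbed call uses $\lesssim n+\sT\sqrt n$. By
\eqref{count}, the total number $Q$ of queries satisfies
\[
|Q|_\chi\lesssim\chi^2\Big(n+\frac{n\Delta}{\sG}+\frac{(n+\sT\sqrt n)\Delta}{\sF}\Big)
=\tO\Big(n+\frac{\Delta L\sqrt n}{\epsilon^2}+\frac{\Delta\rho^2n}{\delta^3}
+\frac{\Delta L\rho^2\sqrt n}{\delta^4}\Big).
\]
Let $N\to\infty$ by monotone convergence; in particular $\kappa<\infty$ almost surely.
Markov's inequality and $e^{-\chi}\le\zeta$ finish the proof.
\end{proof}

\subsection{Proof for key Lemmas}

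\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Smoothness and $\eta_tL'\le1/2$ give
\begin{align*}
g(u_{t+1})-g(u_t)&\le-\eta_t\langle\nabla g(u_t),v_t\rangle+\tfrac{\eta_t}4\|v_t\|^2\\
&=-\tfrac{\eta_t}2\|\nabla g(u_t)\|^2-\tfrac{\eta_t}4\|v_t\|^2
+\tfrac{\eta_t}2\|v_t-\nabla g(u_t)\|^2 .
\end{align*}
Sum over $t$ and multiply by $4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plain}]
Generate the trajectory as if $K=m$. Let $G$ be the set of times $t\ge1$ on it with
$\|\nabla\hat F_x(u_t)\|>a/2$. The actual $K$ is independent of $G$. So, with
probability at least $1/2$, it is not among the first $\lfloor m/2\rfloor$ elements of
$G$. Suppose this happens.

If the call ends on the boundary of $\Ball_x(D)$, then \eqref{loc} gives
$W\ge D^2/(\eta m)\ge\eta ma^2/16$. Otherwise it takes $K$ full steps. If $K\notin G$,
then $\|\grad F(x^+)\|\le a$ by Lemma~\ref{lem:reg}. If $K\in G$, then time $0$ and the
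earlier elements of $G$ supply at least $m/2$ steps with gradient norm above $a/2$, so
$W\ge\eta ma^2/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:esc}]
Put $H=\nabla^2\hat F_x(0)$ and $H_i=\nabla^2\hat f_{i,x}(0)$. Let $-\gamma$ be the
least eigenvalue of $H$, with unit eigenvector $\nu$, so that $\delta\le\gamma\le L$.
Define
\[
\lambda=1+\eta\gamma,\qquad T=\Big\lceil\frac\chi{\eta\gamma}\Big\rceil\le\sT,\qquad
\theta=\frac\gamma{\chi^2},\qquad \sS=\frac\delta{\chi^2\rho}<D .
\]
Then $\sS/r=\max\{\chi^5\rho\epsilon/\delta^2,\chi^{3/2}\sqrt{L/\delta}\}$, and
\eqref{chi} and \eqref{par} give
\begin{equation}\label{facts}
\rho\sS\le\theta=L\eta\gamma,\qquad\eta\theta T\le2/\chi,\qquad r\le\sS/2,\qquad
\lambda^T\ge e^{\chi/2}>8d\sS/r .
\end{equation}
If the run leaves $\Ball_x(\sS)$, then $W\ge\sS^2/(4\eta\sT)\ge\sF/8$ by \eqref{loc}.
Start a second run at $u_0'=u_0-2\langle u_0,\nu\rangle\nu$, with the same batches.
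The two runs have the same law. It therefore suffices to show that, with probability
at least $1/2$, one of them leaves $\Ball_x(\sS)$ by time $T$.

Let $\tau$ be the first time at which either run is outside $\Ball_x(\sS)$, or $T$ if
that is smaller. A step that is shortened at radius $D$ leaves $\Ball_x(\sS)$ with or
without the shortening. So we may take all steps in full.

\emph{Descent for the difference.}
Let $w_t=u_t-u_t'$, $y_t=\lambda^{-t}w_t$ and $\xi_t=v_t-v_t'-Hw_t$. For $t<\tau$ we
have $w_{t+1}=(I-\eta H)w_t-\eta\xi_t$, that is,
\[
y_{t+1}=y_t-\frac\eta\lambda\big((H+\gamma I)y_t+\lambda^{-t}\xi_t\big).
\]
The quadratic $g(y)=\frac12\langle y,(H+\gamma I)y\rangle$ is non-negative and has a
$2L$-Lipschitz gradient. It vanishes at $y_0=2\langle u_0,\nu\rangle\nu$. Hence
Lemma~\ref{lem:desc} gives
\begin{equation}\label{V}
V:=\sum_{t<\tau}\|y_{t+1}-y_t\|^2\le2\eta^2\sum_{t<\tau}\lambda^{-2t}\|\xi_t\|^2 .
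\end{equation}
By Cauchy--Schwarz, $\|y_t-y_0\|^2\le TV$ for $t\le\tau$. So
$Y=\max_{t\le\tau}\|y_t\|$ satisfies $Y^2\le2\|y_0\|^2+2TV$.

\emph{Error for the difference.}
Let $\phi_{i,t}=\nabla\hat f_{i,x}(u_t)-\nabla\hat f_{i,x}(u_t')$. For $t<\tau$ both
points lie in $\Ball_x(\sS)$, so Assumption~\ref{a2} gives
$\|\phi_{i,t}-H_iw_t\|\le\theta\|w_t\|\le\lambda^t\theta Y$. Averaging over $i$ shows
that
\[
\|\xi_t\|\le\|e_t-e_t'\|+\lambda^t\theta Y .
\]
Since $w_t-w_{t-1}=\lambda^t(y_t-y_{t-1})+\eta\gamma w_{t-1}$ and $L\eta\gamma=\theta$,
we also have, for $1\le t<\tau$,
\[
\|\phi_{i,t}-\phi_{i,t-1}\|\le L\|w_t-w_{t-1}\|+2\lambda^t\theta Y
\le\lambda^t\big(L\|y_t-y_{t-1}\|+3\theta Y\big).
\]
By \eqref{incr}, $e_t-e_t'$ has the form required in Lemma~\ref{lem:err}. Its summands
are the centred vectors $\phi_{i,t}-\phi_{i,t-1}$, so we may take $c_t$ to be twice the
last bound. Write $\E_0$ for expectation given $u_0$. The lemma, with $q=1$ and
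$\bar m=\min\{m,T\}\le b$, gives
\begin{equation}\label{xi}
\E_0\sum_{t<\tau}\lambda^{-2t}\|\xi_t\|^2\lesssim L^2\,\E_0V+\theta^2T\,\E_0Y^2 .
\end{equation}
Combining \eqref{facts}, \eqref{V} and \eqref{xi},
\[
T\,\E_0V\lesssim(\eta L)^2\,T\,\E_0V+(\eta\theta T)^2\,\E_0Y^2
\lesssim\chi^{-2}\big(\|y_0\|^2+T\,\E_0V\big).
\]
As $V$ is bounded and $\chi$ is large, it follows that
$\E_0\|y_\tau-y_0\|^2\le T\,\E_0V\le\|y_0\|^2/16$.

\emph{Escape.}
By Markov's inequality, $\|y_\tau\|\ge\|y_0\|/2=|\langle u_0,\nu\rangle|$ with
probability at least $3/4$. The density of $\langle u_0,\nu\rangle$ is at most $d/(2r)$,
because a ball contains the double cone over its central section. So
$|\langle u_0,\nu\rangle|\ge r/(4d)$ with probability at least $3/4$. Both events hold
with probability at least $1/2$. On their intersection, if neither run left
$\Ball_x(\sS)$ by time $T$, we would have $\tau=T$ and
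\[
2\sS\ge\|w_T\|=\lambda^T\|y_T\|\ge\lambda^Tr/(4d),
\]
contradicting \eqref{facts}.
\end{proof}

\section{Proof for online setting}\label{app:on}

\subsection{Proof for main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:on}]
Call the test at $x_k$ \emph{inaccurate} if
$\|\grad f_{\mathcal B}(x_k)-\grad F(x_k)\|>\epsilon/4$. By Lemma~\ref{lem:mom}(a) with
$q=\chi$ and Markov's inequality, each test is inaccurate with probability at most
$(96/\chi^8)^\chi\le e^{-2\chi}$.

Keep the notation of Appendix~\ref{app:main}, but let $\kappa$ be the first $k$ at which
$x_k$ is $(\epsilon,\delta)$-second-order critical or the test is inaccurate. Before
time $\kappa$, perturbed calls start with $\|\grad F\|\le\epsilon$, and hence with
$\lambda_{\min}(\Hess F)<-\delta$. Plain calls start with $\|\grad F\|>\epsilon/4$. So
\eqref{budget} still holds. So does \eqref{count}, by Lemma~\ref{lem:plain} with
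$a=\epsilon/4$ and Lemma~\ref{lem:escon} below.

In \eqref{noise} we must add the refreshes, which enter Lemma~\ref{lem:err} with $b_j=B$
and $c_j=\sigma$. There are at most $N_1+(1+\sT/m)N_2$ of them, so
\[
|X|_\chi\lesssim\chi^{-2}|U|_\chi
+\chi^{-8}\big(\sG|N_1|_\chi+(\sG+\eta\sT\epsilon^2)|N_2|_\chi\big).
\]
From $\epsilon\le\delta^2/\rho$ we get $\eta\sT\epsilon^2\le2\chi^6\sF$ and
$\delta^3/(\eta\rho^2\epsilon^2)\ge1$. The latter and the choice of $m$ give
$\sG\le2\chi^5\sF$. With \eqref{count}, these bounds yield
$|X|_\chi\lesssim|U|_\chi/\chi+\sG/\chi^7$. Now \eqref{budget} gives
$|U|_\chi\lesssim\Delta+\sG/\chi^7$, and therefore
\[
|N_2|_\chi\lesssim\chi\Delta/\sF+1/\chi,\qquad
|N_1|_\chi\lesssim\chi^2(1+\Delta/\sG+\Delta/\sF).
\]
Let $N\to\infty$ and apply Markov's inequality. The term $1/\chi$ contributes less than
$1/2$, and can be dropped at the price of a factor $2$ because $N_2$ is an integer.
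Thus, with probability at least $1-2e^{-\chi}$,
\begin{equation}\label{oncount}
N_2\lesssim\chi\Delta/\sF,\qquad N_1\lesssim\chi^2(1+\Delta/\sG+\Delta/\sF).
\end{equation}
On this event $\kappa+1\lesssim\chi^7(1+\Delta L/\epsilon^2)$, so $\kappa+1\le e^\chi$.
The first $\lfloor e^\chi\rfloor$ tests are all accurate with probability at least
$1-e^{-\chi}$. Hence, with probability at least $1-3e^{-\chi}\ge1-\zeta$, the bounds
\eqref{oncount} hold and $x_\kappa$ is $(\epsilon,\delta)$-second-order critical.

Since $mb\lesssim B$, the number of queries is $\lesssim BN_1+B(1+\sT/m)N_2$. From
$1/m\le\epsilon/\sigma+\eta\rho^2\epsilon^2/\delta^3$ we obtain
\[
\frac\Delta\sG=\tO\Big(\frac{\Delta L}{\sigma\epsilon}+\frac{\Delta\rho^2}{\delta^3}\Big),
\qquad\frac\sT m=\tO\Big(\frac{L\epsilon}{\delta\sigma}+1\Big).
\]
Together with \eqref{oncount} and $B=\tO(\sigma^2/\epsilon^2)$, these give the stated
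complexity.
\end{proof}

\subsection{Proof for key Lemma}

\begin{lemma}[Perturbed call, online]\label{lem:escon}
Lemma~\ref{lem:esc} also holds in the setting of Theorem~\ref{thm:on}.
\end{lemma}

\begin{proof}
Only \eqref{xi} used exact refreshes. Let $h_i=\nabla\hat f_{i,x}-\nabla\hat F_x$. At a
refresh time $t<\tau$, the error $e_t-e_t'$ is an average of $B$ centred vectors
$h_i(u_t)-h_i(u_t')$. We bound them by Landau's classical interpolation argument.

On $\Ball_x(\sS)$ we have $\|h_i\|\le\sigma$ and
$\|\mathrm Dh_i(u)-\mathrm Dh_i(0)\|\le2\rho\|u\|$. Taylor's formula along a radius gives
$\sS\|\mathrm Dh_i(0)\|\le2\sigma+\rho\sS^2$. Since
$\sigma/\sqrt B\le\epsilon/\chi^5\le\rho\sS^2$, it follows that
\[
\|\mathrm Dh_i(u)\|\le2\sigma/\sS+3\rho\sS\le5\sqrt B\,\theta
\qquad\text{on }\Ball_x(\sS).
\]
So refreshes enter Lemma~\ref{lem:err} with $b_t=B$ and
$c_t=5\sqrt B\,\theta\lambda^tY$. Their total contribution to the sum on its right side
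is at most $25\theta^2Y^2\min\{m,T\}\lceil T/m\rceil\le50\theta^2TY^2$. Hence \eqref{xi}
remains true.
\end{proof}

\end{document}
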